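\documentclass[12pt,a4paper,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ind}{\boldsymbol 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MISE}{MISE}

\begin{document}
\title{Second-order minimax estimation of a distribution function on the circle without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the mean integrated squared error of the empirical distribution function can be reduced when the density is restricted only in size. For every closed, convex, uniformly integrable and rearrangement invariant class of densities, the minimax gain divided by $(\log n/\pi n)^2$ has a positive, possibly infinite, limit. The limit is the value of a variational problem for mixtures of lognormal laws, and one estimator attains it for all classes simultaneously. We evaluate it for $L^p$ balls and entropy balls. For bounded densities the gain has the larger exact order $(\log n)^3/n^2$.

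We also show that the Fej\'er kernel is asymptotically the best kernel on every such class that is bounded in $L^2$, but that kernel estimators are never optimal among all estimators. On the ball $\int f^2\le Q$ the Fej\'er estimator has the constant $1/(Q-1)$, whereas the minimax constant is $1/\log Q$ for $Q\le e$ and $e/Q$ for $Q\ge e$.
\end{abstract}

\section{Introduction}

The empirical distribution function $F_n$ has been known to be asymptotically minimax since \citet{DKW56}. The case for smoothing it therefore rests on the second term in the expansion of the risk. This term is usually computed under differentiability assumptions, and it is then explained by the smoothness of the density.

A recent calculation suggests that smoothness is not the only source of improvement. Continuing the work of \citet{DPT12} and \citet{AG24} on circular data, \citet{KMO24} studied the estimator of the cumulative distribution function (CDF) based on the Fej\'er kernel of order $m$. For a twice continuously differentiable CDF, they found that its mean integrated squared error (MISE) differs from that of $F_n$ by
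\[
-c_1\frac{\log m}{mn}+\frac{c_2}{m^2}
\]
to leading order, and they left open whether this kernel should be preferred to more conventional ones. At their optimal $m$, which grows like $n/\log n$, the expression has size $(\log n/n)^2$. Moreover, after averaging over the origin, $c_2$ involves only the $L^2$ norm of the density. No derivative of the density occurs.

This raises three questions. How much can be gained over $F_n$, uniformly, if only the size of the density is restricted? Is the Fej\'er kernel the right kernel for the purpose? Can other estimators do better? We answer all three. Theorem \ref{thm:main} gives the exact minimax gain on the scale $(\log n/n)^2$ for a general class defined by size restrictions, together with an adaptive estimator. Theorem \ref{thm:bounded} shows that a bound on the supremum of the density is worth exactly one more logarithm. Theorem \ref{thm:kernel} shows that no kernel beats the Fej\'er kernel, and that every kernel falls short of the minimax gain.

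Subsection \ref{sec:overview} reviews earlier work. The minimax theorems are stated in Section \ref{sec:results}, and kernel estimators are treated in Section \ref{sec:kernel}. Section \ref{sec:estimator} constructs the optimal estimator and Section \ref{sec:prior} the least favourable priors. Bounded densities are the subject of Section \ref{sec:bounded}. Four auxiliary lemmas are proved in the appendix.

\subsection{Overview of second-order results in the linear case}\label{sec:overview}

\citet{Read72} showed that a continuous modification of $F_n$ can have smaller risk in large samples. Expansions and deficiency results under smoothness assumptions were obtained by \citet{Azz81}, \citet{Reiss81} and \citet{Falk83} for kernel estimators, by \citet{Leb12} for Bernstein polynomials, and by \citet{HK21} for Sz\'asz operators. \citet{CMT14} showed that the sinc kernel improves on $F_n$ at each square integrable density with finite mean, for a bandwidth depending on that density.

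The closest predecessor of this paper is \citet{GL96}. Building on the second-order minimax theory of \citet{Lev80}, they found the exact second term of the minimax risk over smoothness classes. There, as in the theorem of \citet{Pin80}, linear smoothing is optimal; see \citet{DGT06} for a semiparametric counterpart. Our classes have smoothness zero, and this principle fails for them. Heuristically, the least favourable perturbations of the density are no longer small, so it matters whether the Gaussian prior is placed on $f$ or on the natural parameter $\log f$.

Several of our tools are classical. The risk calculation uses a discrete version of the identity of \citet{Stein81}, in the spirit of \citet{Hud78}. The bound for arbitrary estimators is of van Trees type \citep{GiL95}. The summation over scales follows the Bellman function method of harmonic analysis \citep{Bur84,NT96}. Prior variances proportional to the reciprocal frequency also produce a squared logarithm in the first-order rate for locally private CDF estimation \citep{LCH26}. The main new ingredients are the variational constant and a Bellman function whose argument is the whole local distribution of $\log f$.

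\section{Distribution function estimation over symmetric classes}\label{sec:results}

We measure angles in full turns from a fixed origin, so the circle is $[0,1)$. Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$, density $f$ and CDF $F$, and let $P_n$ be the empirical measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1)$. With $\MISE(F;\hat F)=E\|\hat F-F\|^2$, define the \emph{gain} of an estimator and the \emph{minimax gain} over a class $\cF$ by
\begin{align*}
G_n(f;\hat F)&=\MISE(F;F_n)-\MISE(F;\hat F),\\
\Delta_n(\cF)&=\sup_{\hat F}\inf_{f\in\cF}G_n(f;\hat F).
\end{align*}
The supremum is over all estimators. Since $\MISE(F;F_n)=n^{-1}\int F(1-F)$, a gain $G=o(1/n)$ is worth about $n^2G/\int F(1-F)$ observations. Our unit is
\[
r_n=\Big(\frac{\log n}{\pi n}\Big)^2 .
\]

Throughout, $U$ is uniform on $[0,1)$, $Z$ is standard normal, and $Y_s=\exp(\sqrt s\,Z-s/2)$. For nonnegative random variables with the same finite mean, $W\prec W^*$ denotes the convex order: $E(W-c)_+\le E(W^*-c)_+$ for all $c>0$. For densities, $g\prec f$ means $g(U)\prec f(U)$.

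We call a nonempty set $\cF$ of densities a \emph{symmetric class} if it is closed in $L^1$, is uniformly integrable, and contains every density $g$ with $g\prec f$ for some $f\in\cF$. Examples are the sets $\{f:\int\Phi(f)\le Q\}$ with $\Phi$ continuous, convex and superlinear, and the sets $\{f:f\le M\}$. By \citet{Ryff65,Ryff67}, every closed, convex, uniformly integrable set of densities that is invariant under rearrangements is a symmetric class.

Define
\begin{align}\label{eq:Gamma}
\Gamma(\cF)=\inf\Big\{E\Big[\frac{\ind_{\{A>0\}}}{S}\Big]:\ AY_S\stackrel{d}{=}f(U)\text{ for some }f\in\cF\Big\}.
\end{align}
Here $(A,S)$ ranges over random pairs with $A\ge0$ and $S>0$ that are independent of $Z$, and $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:main}
For every symmetric class $\cF$,
\[
\lim_{n\to\infty}\frac{\Delta_n(\cF)}{r_n}=\Gamma(\cF)\in(0,\infty].
\]
Moreover, there is one sequence of estimators $F_n^*$ such that, for every symmetric class $\cF$,
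\[
\lim_{n\to\infty}\ \inf_{f\in\cF}\frac{G_n(f;F_n^*)}{r_n}=\Gamma(\cF).
\]
\end{theorem}

A mixture of lognormal laws is unbounded, so $\Gamma(\cF)=\infty$ for classes of bounded densities. The next theorem gives the correct order in that case.

\begin{theorem}\label{thm:bounded}
For every $M>1$ there are constants $0<c_M<C_M<\infty$ such that, for all large $n$,
\[
c_M\frac{(\log n)^3}{n^2}\le\Delta_n(\{f:f\le M\})\le C_M\frac{(\log n)^3}{n^2}.
\]
\end{theorem}

\begin{remark}
The estimators constructed below need not be monotone. Projecting them in $L^2$ onto the closed convex set of nondecreasing functions with values in $[0,1]$ can only increase their gain. Symmetric classes are rotation invariant, so the constants do not depend on the origin. The theorems can equally be read as statements about data on an interval.
\end{remark}

\subsection{Explicit constants for $L^p$ balls and entropy balls}

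Let $D_p(f)=(p-1)^{-1}\log\int f^p$ for $p>1$ and $D_1(f)=\int f\log f$. These are the R\'enyi divergences from the circular uniform distribution.

\begin{corollary}\label{cor:renyi}
For $1\le p<\infty$ and $D>0$,
\[
\lim_{n\to\infty}\frac{\Delta_n(\{f:D_p(f)\le D\})}{r_n}=
\begin{cases}
\dfrac{p}{2D},&D\le1,\\[8pt]
\dfrac p2\,e^{1-D},&D\ge1.
\end{cases}
\]
\end{corollary}

\begin{proof}
Let $(A,S)$ be admissible in \eqref{eq:Gamma}, so that $EA=1$, and put $R=\ind_{\{A>0\}}e^{-pS/2}$. For $p>1$ the constraint reads $E[A^pe^{p(p-1)S/2}]\le e^{(p-1)D}$. H\"older's inequality gives
\[
1=EA\le\big(E[A^pe^{p(p-1)S/2}]\big)^{1/p}(ER)^{(p-1)/p},
\]
so $ER\ge e^{-D}$. For $p=1$, Jensen's inequality with the weight $A$ gives the same bound, because $\log ER\ge-E[A(\log A+S/2)]\ge-D$.

The cost in \eqref{eq:Gamma} equals $\frac p2Ek(R)$, where $k(r)=1/\log(1/r)$ and $k(0)=0$. Let $\underline k(r)=er$ on $[0,1/e]$ and $\underline k=k$ on $[1/e,1)$. This is an increasing convex minorant of $k$. The cost is therefore at least $\frac p2\underline k(e^{-D})$, which is the stated value. Equality holds if $S=2\min(D,1)/p$, and $A$ equals $1/w$ with probability $w=e^{-(D-1)_+}$ and $0$ otherwise.
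\end{proof}

The change at $D=1$ has a simple meaning. Below it, the least favourable densities are spread over the whole circle. Above it, they are supported by an arc of length $e^{1-D}$.

\section{Optimality of the Fej\'er estimator among kernel estimators}\label{sec:kernel}

A \emph{kernel estimator} is an estimator for which $\hat F(y)-y$ is the periodic convolution of $F_n(y)-y$ with a nonrandom kernel of integral one. The kernel may depend on $n$ and $\cF$, and we denote its Fourier coefficients by $\gamma_k$. Thus $\hat F$ is the primitive of the kernel density estimator whose additive constant is fixed by $\int\hat F=\int F_n$. The Fej\'er estimator has $\gamma_k=(1-|k|/(m+1))_+$. It agrees with the estimator of \citet{KMO24} up to this additive constant.

Let $\phi_k=Ee^{-2\pi ikX_1}$. For $k\neq0$, the $k$th Fourier coefficient of $F(y)-y$ is $\phi_k/(2\pi ik)$. Parseval's identity gives
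\begin{align}\label{eq:kernelgain}
G_n(f;\hat F)=\sum_{k=1}^\infty\frac1{2\pi^2k^2}\Big\{\frac{(1-|\gamma_k|^2)(1-|\phi_k|^2)}{n}-|1-\gamma_k|^2|\phi_k|^2\Big\}.
\end{align}
Let $\Delta_n^{\rm ker}(\cF)$ be the minimax gain among kernel estimators.

\begin{theorem}\label{thm:kernel}
Let $\cF$ be a symmetric class with $\sigma^2=\sup_{f\in\cF}\|f-1\|^2\in(0,\infty]$. Then
\[
\lim_{n\to\infty}\frac{\Delta_n^{\rm ker}(\cF)}{r_n}=\frac1{\sigma^2}<\Gamma(\cF).
\]
If $\sigma^2<\infty$, the limit is attained by the Fej\'er estimator of order $m\sim\sigma^2n/(2\log n)$.
\end{theorem}

\begin{proof}
The Fej\'er weights satisfy $0\le 1-\gamma_k\le k/(m+1)$ for $k\ge1$, and
\[
\sum_{k\ge1}\frac{1-\gamma_k^2}{k^2}=\frac{2\log m+O(1)}{m+1}.
\]
If $\sigma^2<\infty$, then $\sum_{k\ge1}|\phi_k|^2\le\sigma^2/2$ on $\cF$, and \eqref{eq:kernelgain} yields
\[
\inf_{f\in\cF}G_n(f;\hat F)\ge\frac{\log m-O(1)}{\pi^2n(m+1)}-\frac{\sigma^2}{4\pi^2(m+1)^2}\sim\frac{r_n}{\sigma^2}.
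\]
If $\sigma^2=\infty$, letting $m\to\infty$ with $n$ fixed shows that $\Delta_n^{\rm ker}(\cF)\ge0$.

For the converse, take $1+\zeta\in\cF$ with $0<\|\zeta\|<\infty$. Since $\cF$ is closed under averaging over the cells of a partition, $\|\zeta\|^2$ can be made to approach $\sigma^2$. Extend $\zeta$ periodically. For real $\tau\ge1$, let $f_\tau(y)=1+\zeta(\tau y)$ if $y<\lfloor\tau\rfloor/\tau$, and $f_\tau(y)=1$ otherwise. Then $f_\tau\prec1+\zeta$, so $f_\tau\in\cF$. With $\hat\zeta(\alpha)=\int_0^1\zeta(y)e^{-2\pi i\alpha y}dy$, the Fourier coefficients of $f_\tau$ satisfy
\[
|\phi_k(\tau)|^2=\frac{|\hat\zeta(k/\tau)|^2}{\tau^2}\,\frac{\sin^2(\pi\lfloor\tau\rfloor k/\tau)}{\sin^2(\pi k/\tau)}.
\]
Put $v_k=\int_1^{2k}|\phi_k(\tau)|^2\,d\tau/\tau$. It is positive, since $\hat\zeta$ is a nonzero entire function. For each integer $l\ge1$, substitute $k/\tau=l(1+z/k)$ on the range $|k/\tau-l|<1/2$. Fatou's lemma gives
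\[
\liminf_{k\to\infty}kv_k\ge\sum_{l\ge1}|\hat\zeta(l)|^2\int_\R\frac{\sin^2\pi z}{(\pi z)^2}\,dz=\frac{\|\zeta\|^2}2 .
\]
Now average \eqref{eq:kernelgain} over $\tau\in[1,2n]$ with the density $1/(\tau\log 2n)$. For $k>n$, the expression in braces is at most $1/n$. For $k\le n$, its average is at most
\[
\frac{2|1-\gamma_k|}n-\frac{|1-\gamma_k|^2v_k}{\log2n}\le\frac{\log 2n}{n^2v_k}.
\]
Summing over $k$ shows that $\Delta_n^{\rm ker}(\cF)\le(1+o(1))r_n/\|\zeta\|^2$.

It remains to prove the strict inequality. If $\sigma^2=\infty$, it follows from $\Gamma(\cF)>0$. Otherwise $\cF$ lies in the ball $\int f^2\le Q=1+\sigma^2$. By Corollary \ref{cor:renyi}, $\Gamma(\cF)$ is at least $1/\log Q$ if $Q\le e$, and at least $e/Q$ if $Q\ge e$. In both cases it exceeds $1/(Q-1)$.
\end{proof}

On small $L^2$ balls the Fej\'er estimator thus obtains almost all of the possible gain, and on large ones a fraction close to $1/e$. On entropy balls, on $L^p$ balls with $p<2$, and on bounded densities, the fraction obtained by the best kernel tends to zero.

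\section{Construction of the optimal estimator}\label{sec:estimator}

Let $\cM$ be the set of subprobability measures on $\R$, with the vague topology. For a function $x\ge0$ on $[0,1)$, let $\nu_x\in\cM$ be the image under $\log x$ of Lebesgue measure on $\{x>0\}$. For $V\in C_0(\R)$, write $\nu(V)=\int V\,d\nu$ and
\[
V_s(a)=EV(a+\sqrt s\,Z),\qquad\kappa(V)=\inf_{a\in\R,\ s>0}\Big\{\frac1s+V_s(a)\Big\}\le0 .
\]
Fix functions $V^{1},V^{2},\ldots\in C_c^\infty(\R)$ that are dense in $C_0(\R)$, and put
\[
\Gamma_N(\nu)=\max_{i\le N}\{\kappa(V^{i})-\nu(V^{i})\}.
\]
Lemma \ref{lem:dual} in Appendix \ref{app:A} shows that $\inf_{f\in\cF}\Gamma_N(\nu_f)\uparrow\Gamma(\cF)>0$ for every symmetric class. Our task is therefore to turn a test function $V$ into an estimator whose gain is about $r_n\{\kappa(V)-\nu(V)\}$, where $\nu$ is the distribution of the logarithm of a histogram.

\subsection{A risk identity}

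Divide $[0,1)$ into $K$ equal bins $\omega$, and let $\omega(y)$ be the bin containing $y$. We identify $x\in[0,\infty)^K$ with a step function. The histogram is $\hat f_\omega=KP_n(\omega)$. Its mean $f_K$ satisfies $f_K\prec f$. Our estimators have the form $\hat F=F_n-\lambda n^{-1}g(\hat f)$, where $g$ takes values in $L^2$. For these,
\begin{align}\label{eq:gain}
n^2G_n(f;\hat F)=2\lambda\,nE\langle F_n-F,g(\hat f)\rangle-\lambda^2E\|g(\hat f)\|^2 .
\end{align}

For a bounded function $\psi$, let $\psi_\omega$ be the mean of $\psi(X_i)$ over the observations in $\omega$. If there are none, let it be the value of $\psi$ at the midpoint of $\omega$. For a smooth function $u$ on $[0,\infty)^K$, set
\[
D_\psi u=\sum_\omega\psi_\omega\hat f_\omega\,\partial_\omega u(\hat f).
\]
This is the derivative of $u$ when each $\log\hat f_\omega$ moves with speed $\psi_\omega$. It is linear in $\psi$.

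\begin{lemma}\label{lem:stein}
Let $e\in L^2$ and $\psi(y)=\int_y^1e$. If $u$ is twice continuously differentiable, then
\begin{align*}
&\big|nE[\langle F_n-F,e\rangle\,u(\hat f)]-E[D_\psi u-(P\psi)D_1u]\big|\\
&\qquad\le\frac{K^2}{2n}\int|\psi(y)-P\psi|\ \|\partial_{\omega(y)}^2u\|_\infty\,P(dy).
\end{align*}
\end{lemma}

\begin{proof}
By Fubini's theorem, $n\langle F_n-F,e\rangle=\sum_i(\psi(X_i)-P\psi)$. The step function $\hat f^{(i)}=\hat f-(K/n)\ind_{\omega(X_i)}$ is independent of $X_i$. Hence the first term on the left equals
\[
E\sum_i(\psi(X_i)-P\psi)\{u(\hat f)-u(\hat f^{(i)})\}.
\]
Taylor's formula at $\hat f$ gives the result.
\end{proof}

\subsection{A Bellman function}

Fix $V\in C_c^\infty(\R)$ and $\eps\in(0,1)$, and let $R=8/\eps$. For $\nu\in\cM$, define
\[
h_\nu(a,s)=\int V_s(a+v)\,\nu(dv).
\]
Primes denote derivatives in $a$. The function $h_\nu$ and each of these derivatives are bounded uniformly in $\nu$, and $\partial_sh_\nu=h_\nu''/2$. With $\varphi$ the standard normal density and $T>0$, let
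\begin{align}\label{eq:bellman}
B(t,\nu)=-T\log\int_0^R\!\!\int_\R\exp\Big\{-\frac{t^2/s+h_\nu(a,s)}T\Big\}\varphi(a)\,da\,\frac{ds}R .
\end{align}
This is a smoothed minimum of $t^2/s+h_\nu(a,s)$. Let $q(a,s)$ be the probability density proportional to the integrand, and let $\sE$ denote expectation under $q$. Both depend on $(t,\nu)$. For a second measure $\mu\in\cM$, put $k=h_\mu-h_\nu$ and
\begin{align}\label{eq:zwd}
z=\frac{\sE[sk']}t,\qquad w=\frac{\sE[sh_\mu'']}t,\qquad d=B(t,\nu)+\sE k-B(t,\mu).
\end{align}

\begin{lemma}\label{lem:bellman}
There are $t_0\in(0,1)$ and $T,\delta,C>0$, depending only on $V$ and $\eps$, such that the following holds for all $t\in[t_0,2]$ and $\mu,\nu\in\cM$.
\begin{enumerate}
\item[a)] $B$, $\partial_tB$ and $\partial_t^2B$ are bounded by $C$, and $B(t_0,\nu)\le\nu(V)+\eps$. If $t\ge1$ and $\nu$ is zero or a unit point mass, then $B(t,\nu)\ge\kappa(V)$.
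\item[b)] We have $d\ge0$, and $|\sE[\alpha k']|\le C\sqrt d$ whenever $\alpha(a,s)$ satisfies $|\alpha|+|\alpha'|\le1$. Also $|z|\le C\sqrt d$.
\item[c)] $w\ge\partial_tB(t,\nu)-\eps-C\sqrt d$.
\item[d)] $\min(z^2,\delta^2)\le4(1+\eps)d$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $C_V=\|V'\|_\infty+\|V''\|_\infty$, and choose $t_0$ with $(3C_V+1)t_0\le\eps/2$. On the rectangle $|a|\le t_0$, $t_0\le s\le2t_0$ we have $t_0^2/s+h_\nu\le\nu(V)+\eps/2$. Restricting the integral \eqref{eq:bellman} to this rectangle shows that $B(t_0,\nu)\le\nu(V)+\eps$ for all $\nu$ once $T$ is small. Fix such a $T$ that also satisfies
\begin{align}\label{eq:T}
T(R+2)\le\eps t_0/2,\qquad TR(R+4)\le\eps t_0^2 .
\end{align}
The bounds on $B$ and its $t$-derivatives hold because $h_\nu$ is bounded and $t\ge t_0$. If $t\geq 1$ and $\nu$ is zero or a unit point mass, then $t^2/s+h_\nu\ge\kappa(V)$ everywhere. The reference measure in \eqref{eq:bellman} is a probability measure, so $B(t,\nu)\ge\kappa(V)$.

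b) By definition, $d=T\log\sE\exp\{-(k-\sE k)/T\}$. Since $k$ is bounded, this gives $\sE(k-\sE k)^2\le Cd$. We have $|q'/q|+|q''/q|\le C(1+a^2)$, and the density of $a$ under $q$ is at most $C\varphi$. Integration by parts in $a$ gives
\[
\sE[\alpha k']=-\sE[(k-\sE k)(\alpha'+\alpha q'/q)],
\]
and the Cauchy--Schwarz inequality proves b). Integrating by parts twice gives, in the same way,
\begin{align}\label{eq:kpp}
|\sE[sk'']|+|\sE[s^2k'']|\le C\sqrt d .
\end{align}

c) Since $-Tq'/q=h_\nu'+Ta$, integration by parts in $a$ yields
\begin{align}\label{eq:ibpa}
\sE[s(h_\nu'+Ta)]=0,\qquad\sE[s^2(h_\nu''+T)]=T\,\sE[s^2(q'/q)^2]\ge0 .
\end{align}
Next, $T\partial_s\log q=t^2/s^2-h_\nu''/2$, and $q$ vanishes as $s\downarrow0$. For a polynomial $\beta$ with $\beta(R)\ge0$, integration by parts in $s$ therefore gives
\[
\sE[\beta(s)h_\nu'']\le2t^2\,\sE[\beta(s)/s^2]+2T\,\sE[\partial_s\beta(s)],
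\]
with equality if $\beta(R)=0$. For $\beta(s)=s^2$ we obtain, using \eqref{eq:T},
\begin{align}\label{eq:curv}
\sE[s^2(h_\nu''+T)]\le2t^2+TR(R+4)\le(2+\eps)t^2 .
\end{align}
For $\beta(s)=s-s^2/R$ we obtain, using the inequality in \eqref{eq:ibpa},
\[
\sE[sh_\nu'']\ge2t^2\,\sE[1/s]-2t^2/R-T(R+2).
\]
Since $\partial_tB=2t\,\sE[1/s]$ and $2t/R\le\eps/2$, assertion c) follows from \eqref{eq:T} and \eqref{eq:kpp}.

d) Replace $a$ by $a-\theta s$ in the integral defining $B(t,\mu)$, and apply Jensen's inequality under $q$. This gives
\[
B(t,\mu)-B(t,\nu)\le\sE\big[h_\mu(a-\theta s,s)-h_\nu(a,s)-T\theta as+T\theta^2s^2/2\big].
\]
Expand $h_\mu$ to second order in $\theta$, and use \eqref{eq:kpp}, \eqref{eq:ibpa} and \eqref{eq:curv}. The result is
\[
d\ge\theta tz-\frac{\theta^2}2\big\{(2+\eps)t^2+C\sqrt d\big\}-C|\theta|^3 .
\]
Take $\theta=z/((2+\eps)t)$. Since $|z|\le C\sqrt d$, we get $z^2\le(4+2\eps)d+Cd^{3/2}$. Hence $z^2\le4(1+\eps)d$ whenever $d\le d_0$, for some $d_0>0$. Assertion d) holds with $\delta^2=4d_0$.
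\end{proof}

\subsection{The estimator and its gain}

\begin{proposition}\label{prop:estimator}
For every $N$ and $\eta>0$ there are integers $K=K(n)$ and estimators $\hat F$ such that, for all $n\ge n_0(N,\eta)$ and all densities $f$,
\[
G_n(f;\hat F)\ge r_n\{\Gamma_N(\nu_{f_K})-\eta\}.
\]
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and an integer $b\ge3$. Let $J$ be the largest integer with $K=b^J\le n/\log n$. Constants in this proof may depend on $N$, $\eps$ and $b$, but not on $n$, $f$ or the data.

The arcs of level $j$ are the intervals $[lb^{-j},(l+1)b^{-j})$. Sums over $I$ run over all arcs of levels $0,\dots,J-1$. The children of $I$ are $I_1,\dots,I_b$, from left to right. Put
\[
e_{I,c}=\frac1b\sum_{c'\ne c}\cot\Big(\frac{\pi(c'-c)}b\Big)\ind_{I_{c'}},\qquad\psi_{I,c}(y)=\int_y^1e_{I,c}.
\]
These functions implement a discrete Hilbert transform on $I$. By Lemma \ref{lem:cot}, $|\psi_{I,c}|\le|I|\ind_I$ and $\sum_c\psi_{I,c}=0$. Moreover, $\psi_{I,c}$ equals a constant $|I|\beta_c\ge0$ on $I_c$, and $\beta=\sum_c\beta_c=\pi^{-1}\log b+O(1)$ as $b\to\infty$.

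\smallskip
\emph{Step 1: one test function.} Fix $V$, and take $B$, $t_0$ and $\delta$ from Lemma \ref{lem:bellman}. For $x\in[0,\infty)^K$, let $\nu_I$ be $|I|^{-1}$ times the image under $\log x$ of Lebesgue measure on $I\cap\{x>0\}$. For $I$ of level $j$, put $t_I=t_j=t_0+j/J$. Let $z_{I,c}$, $w_{I,c}$ and $d_{I,c}$ be the quantities \eqref{eq:zwd} for $(t,\nu,\mu)=(t_I,\nu_I,\nu_{I_c})$, and let $d_I=b^{-1}\sum_cd_{I,c}$. Define
\begin{align*}
u_{I,c}&=\delta\tanh(z_{I,c}/\delta),&g_V&=\sum_{I,c}u_{I,c}\,e_{I,c},\\
\cA&=\frac1J\sum_I|I|\,\partial_tB(t_I,\nu_I),&\cQ&=\sum_I|I|\,d_I .
\end{align*}
Lemma \ref{lem:cot} and Lemma \ref{lem:bellman}\,d) give
\begin{align}\label{eq:norm}
\|g_V\|^2\le4(1+\eps)\cQ .
\end{align}

Since $\nu_I$ is the average of the $\nu_{I_c}$, the terms $\sE k$ in \eqref{eq:zwd} cancel on averaging over $c$. Thus $d_I=B(t_I,\nu_I)-b^{-1}\sum_cB(t_I,\nu_{I_c})$. Let $B_j(t)$ be the average of $B(t,\nu_I)$ over the arcs of level $j$. Then
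\[
B_{j+1}(t_{j+1})-B_j(t_j)=\frac1J\,\partial_tB_{j+1}(t_{j+1})-\sum_{I\text{ of level }j}|I|\,d_I+O(J^{-2}).
\]
Summing over $j$ gives $B_J(t_J)-B_0(t_0)=\cA-\cQ+O(1/J)$. At level $J$, each $\nu_I$ is zero or a unit point mass. Lemma \ref{lem:bellman}\,a) therefore yields
\begin{align}\label{eq:telescope}
\cA-\cQ\ge\kappa(V)-\nu_x(V)-\eps-C/J,\qquad\cQ\le C .
\end{align}

\emph{Step 2: the derivative term.} Let $x=\hat f$ and $\psi=\psi_{I,c}$. As $\psi$ is constant on $I_c$, the motion defining $D_\psi$ translates $\nu_{I_c}$ with speed $|I|\beta_c$. Differentiating $z_{I,c}$ through $h'_{\nu_{I_c}}$, through $h'_{\nu_I}$ and through $q$, we obtain
\[
D_\psi z_{I,c}=|I|\beta_cw_{I,c}-\frac1{t_I}\sE[sD_\psi h_{\nu_I}']
-\frac1{t_IT}\sE\big[sk'\,(D_\psi h_{\nu_I}-\sE D_\psi h_{\nu_I})\big].
\]
Here $|D_\psi h_{\nu_I}|+|D_\psi h_{\nu_I}'|\le C|I|$, so all three terms are $O(|I|)$. The last term is $O(|I|\sqrt{d_{I,c}})$ by Lemma \ref{lem:bellman}\,b). The middle terms sum to zero over $c$, because $\sum_c\psi_{I,c}=0$. Since $|\tanh'(v)-1|\le|v|$, we also have $D_\psi u_{I,c}=D_\psi z_{I,c}+O(|I|\sqrt{d_{I,c}})$. Using Lemma \ref{lem:bellman}\,c) and $\beta_c\ge0$, we find
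\begin{align}\label{eq:div}
\sum_{I,c}D_{\psi_{I,c}}u_{I,c}\ge\beta J(\cA-\eps)-C\sum_I|I|\sqrt{d_I}\ge\beta J(\cA-\eps)-C\sqrt J .
\end{align}
The last step uses $\sum_I|I|\sqrt{d_I}\le\sqrt{J\cQ}$.

\smallskip
\emph{Step 3: combining the test functions.} Carry out Step 1 for $V^1,\dots,V^N$, and mark the resulting objects with the index $i$. Let $\ell_i(x)=\kappa(V^i)-\nu_x(V^i)$, and let $\chi_i(x)$ be the probability weights proportional to $N^{\ell_i(x)/\eps}$. Their entropy is at most $\log N$, so
\begin{align}\label{eq:softmax}
\sum_i\chi_i\ell_i\ge\Gamma_N(\nu_x)-\eps .
\end{align}
The estimator is
\[
\hat F=F_n-\frac\lambda n\,g(\hat f),\qquad g=\sum_i\chi_i\,g_{V^i},\qquad\lambda=\frac{\beta J}{2(1+\eps)} .
\]

Apply Lemma \ref{lem:stein} with $e=e_{I,c}$, $\psi=\psi_{I,c}$ and $u=\chi_iu^i_{I,c}$. Besides $\chi_iD_\psi u^i_{I,c}$, three terms arise. The first two satisfy
\[
|u^i_{I,c}D_\psi\chi_i|\le C|I|^2,\qquad|(P\psi)D_1u|\le C|I|P(I),
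\]
and both bounds have bounded sums over $I$.

The third term is the remainder. The functions $V\circ\log$ and $V'\circ\log$ belong to $C_c^\infty(0,\infty)$. Hence, for $s\le R$, the functions $v\mapsto V_s(a+\log v)$ and $v\mapsto V_s'(a+\log v)$ extend smoothly to $v=0$ with value zero, and their first two derivatives are bounded by $Ce^{2|a|}$. The density of $a$ under $q$ is at most $C\varphi$, so we may differentiate under the integral sign. A bin in $I$ has weight $1/(K|I|)\le1$ in $\nu_I$, and weight at most $b/(K|I|)$ in $\nu_{I_c}$. It follows that
\[
\|\partial_\omega^2u\|_\infty\le\frac CK\Big(1+\frac{\ind_{\{\omega\subset I\}}}{|I|}\Big).
\]
The remainder is thus at most $CKP(I)/n$, and its sum over $i$, $I$ and $c$ is at most $CJK/n=O(1)$.

Together with \eqref{eq:div}, these bounds give
\[
nE\langle F_n-F,g(\hat f)\rangle\ge\beta J\,E\sum_i\chi_i(\cA_i-\eps)-C\sqrt J .
\]
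By convexity and \eqref{eq:norm}, $\|g\|^2\le4(1+\eps)\sum_i\chi_i\cQ_i$. Insert both inequalities into \eqref{eq:gain}, and then use \eqref{eq:telescope} and \eqref{eq:softmax}:
\begin{align*}
n^2G_n(f;\hat F)&\ge\frac{(\beta J)^2}{1+\eps}\,E\sum_i\chi_i(\cA_i-\cQ_i-\eps)-CJ^{3/2}\\
&\ge\frac{(\beta J)^2}{1+\eps}\big\{E\Gamma_N(\nu_{\hat f})-3\eps\big\}-CJ^{3/2}.
\end{align*}
The map $x\mapsto\Gamma_N(\nu_x)$ is bounded and Lipschitz in $L^1$, with constants depending only on $N$. Also $E\int|\hat f-f_K|\le\sqrt{K/n}\to0$. Finally, $\pi\beta J/\log n\to\pi\beta/\log b$, and this limit tends to $1$ as $b\to\infty$. Choosing $\eps$ small and $b$ large completes the proof.
\end{proof}

Let $F_n^*$ be the estimator of Proposition \ref{prop:estimator} with $N=N(n)$ and $\eta=1/N(n)$, where $N(n)\to\infty$ so slowly that $n\ge n_0(N,1/N)$ for all large $n$. A symmetric class contains $f_K$ whenever it contains $f$. Lemma \ref{lem:dual} therefore gives
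\begin{align}\label{eq:achieve}
\liminf_{n\to\infty}\ \inf_{f\in\cF}\frac{G_n(f;F_n^*)}{r_n}\ge\Gamma(\cF)>0
\end{align}
for every symmetric class. This is one half of Theorem \ref{thm:main}.

\section{Least favourable priors}\label{sec:prior}

\subsection{A bound for arbitrary estimators}

Let $I_i=[y_i,y_i+w_i)$, $i=1,\dots,N$, be consecutive arcs with union $[0,w)$, where $w\le1$. Let $a_i,s_i>0$. For $y=y_i+w_iv\in I_i$, define
\[
\xi_\theta(y)=\theta_{i,-1}+\theta_{i,0}\,v+\sqrt2\sum_{k=1}^n\theta_{i,k}\sin(\pi kv).
\]
Let $f_\theta$ be the density obtained by normalizing the function that equals $a_i\exp(\xi_\theta-s_i/2)$ on $I_i$ and zero on $[w,1)$. Put $H_n=\sum_{k=1}^n1/k$ and $k_*=\max(k,1)$. Let $p_0$ be the density under which the $\theta_{i,k}$ are independent and centred normal with variances $s_i/(k_*H_n)$.

\begin{proposition}\label{prop:bayes}
Let $\cG$ be a set of parameters with $p_0$-probability at least $1-\eps>0$, and let $\eta>0$. Suppose that $f_\theta\in\cF$ whenever $\|\xi_\theta-\xi_{\theta'}\|_\infty\le\eta$ for some $\theta'\in\cG$. Then
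\[
n^2\Delta_n(\cF)\le1+\frac1{1-\eps}\bigg\{\frac{H_n+C}\pi\Big(\sum_i\frac{w_i}{s_i}\Big)^{1/2}+\frac C\eta\bigg\}^2,
\]
where $C$ depends only on $w_1,\dots,w_N$.
\end{proposition}

\begin{proof}
Give the parameter space the norm $|\theta|^2=\sum k_*^2\theta_{i,k}^2$. By the Cauchy--Schwarz inequality, $\|\xi_\theta\|_\infty\le3|\theta|$. Let $\chi(\theta)=(1-3\operatorname{dist}(\theta,\cG)/\eta)_+$. This function is Lipschitz, and almost everywhere
\begin{align}\label{eq:cutoff}
\sum_{i,k}k_*^{-2}(\partial_{i,k}\chi)^2\le9/\eta^2 .
\end{align}
We use the prior density $p=\chi^2p_0/\int\chi^2p_0$. The denominator is at least $1-\eps$, and $f_\theta\in\cF$ wherever $p>0$.

Let $\bar P$ and $\bar F$ be the posterior means of $P$ and $F$, and let $E$ refer to the joint law of $\theta$ and the sample. The posterior mean minimizes the Bayes risk, so
\[
\Delta_n(\cF)\le E\|F_n-F\|^2-E\|\bar F-F\|^2=E\|F_n-\bar F\|^2 .
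\]
Put $\varphi_{i,k}=\partial_{i,k}\xi_\theta$. The score of the sample for $\theta_{i,k}$ is $n(P_n-P_\theta)\varphi_{i,k}$. Integration by parts in $\theta_{i,k}$ gives
\[
n(P_n-\bar P)\varphi_{i,k}=-E[\partial_{i,k}\log p\mid X_1,\dots,X_n].
\]
Consequently,
\begin{align}\label{eq:info}
n^2E\big((P_n-\bar P)\varphi_{i,k}\big)^2\le\mathcal I_{i,k}:=\frac1{1-\eps}\int(\chi\,\partial_{i,k}\log p_0+2\partial_{i,k}\chi)^2p_0 .
\end{align}

The function $F_n-\bar F$ vanishes on $[w,1)$. On $I_i$, expand it in the orthonormal basis $e_{i,0}=w_i^{-1/2}$ and $e_{i,k}=(2/w_i)^{1/2}\cos(\pi kv)$, $k\ge1$. Its coefficients are $(P_n-\bar P)\psi_{i,k}$, where $\psi_{i,k}(y)=\int_y^1e_{i,k}\ind_{I_i}$. There are three cases.
\begin{itemize}
\item For $1\le k\le n$, we have $\psi_{i,k}=-\sqrt{w_i}\,\varphi_{i,k}/(\pi k)$.
\item The function $\psi_{i,0}$ is a fixed linear combination of the $\varphi_{j,-1}$ and $\varphi_{j,0}$.
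\item For $k>n$, Jensen's inequality bounds the mean square of the coefficient by $\|\psi_{i,k}\|_\infty^2/n=2w_i/(\pi^2k^2n)$. These terms add up to at most $n^{-2}$.
\end{itemize}
Hence
\[
n^2\Delta_n(\cF)\le1+\sum_i\sum_{k=1}^n\frac{w_i}{\pi^2k^2}\,\mathcal I_{i,k}+C\sum_i(\mathcal I_{i,-1}+\mathcal I_{i,0}).
\]
Apply Minkowski's inequality to this weighted sum of the integrals in \eqref{eq:info}. The assertion follows from $\int(\partial_{i,k}\log p_0)^2p_0=k_*H_n/s_i$ and \eqref{eq:cutoff}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

In view of \eqref{eq:achieve}, it remains to show that $\limsup\Delta_n(\cF)/r_n\le\Gamma(\cF)$ when $\Gamma(\cF)<\infty$. Let $\eps\in(0,1)$. By Lemma \ref{lem:finite}, there is $f^*\in\cF$ for which $W^*=f^*(U)$ is a finite mixture of the following form. It is distributed as $a_iY_{s_i^*}$ with probability $w_i$, it is zero with probability $1-w$, and $\sum w_i/s_i^*\le\Gamma(\cF)+\eps$. Use these $w_i$ and $a_i$ in the construction above, with $s_i=s_i^*/(1+\eps)$. Let $W$ be the mixture with $s_i$ in place of $s_i^*$. Then $E(W-c)_+<E(W^*-c)_+$ for all $c>0$.

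Under $p_0$, the covariance of $\xi_\theta$ at two points of $I_i$ is
\begin{align}\label{eq:cov}
\frac{s_i}{H_n}\{1+vv'+c_n(v-v')-c_n(v+v')\},\qquad c_n(v)=\sum_{k=1}^n\frac{\cos\pi kv}k .
\end{align}
Here $c_n(0)=H_n$, the sequence $c_n(v)$ is bounded for each $v\notin2\Z$, and $c_n\ge-1$ everywhere by the inequality of \citet{Young13}. Thus the variance is at most $s_i(1+3/H_n)$ and tends to $s_i$ at interior points, while the covariance at distinct interior points tends to zero. By dominated convergence, $w_i^{-1}\int_{I_i}\Phi(\xi_\theta)\to E\Phi(\sqrt{s_i}Z)$ in mean square for every bounded continuous $\Phi$. Hence the distribution of the values of $\xi_\theta$ on $I_i$ converges weakly, in probability, to $N(0,s_i)$.

Choose $s'$ with $\max s_i<s'<\max s_i^*$. The variance bound shows that $\int_0^w\exp(\xi_\theta^2/2s')$ has bounded expectation for large $n$. So there are a constant $C$, numbers $\eps_n\to0$ and, for large $n$, sets $\cG_n$ of probability at least $1-\eps$ on which
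\begin{align}\label{eq:subgauss}
\int_0^w\exp(\xi_\theta^2/2s')\le C,
\end{align}
and on which each of these value distributions is within L\'evy distance $\eps_n$ of its limit.

Let $\eta_n=H_n^{-1/2}$. Take any sequence $\theta_n$ such that $\|\xi_{\theta_n}-\xi_{\theta_n'}\|_\infty\le\eta_n$ for some $\theta_n'\in\cG_n$, and put $W_n=f_{\theta_n}(U)$. By \eqref{eq:subgauss}, the functions $\exp\xi_{\theta_n}$ are uniformly integrable. The normalizing constant of $f_{\theta_n}$ therefore tends to $\sum w_ia_i=1$, and $W_n\to W$ in distribution. Moreover, $W_n$ and $W^*$ have the same mass at zero, and \eqref{eq:subgauss} gives
\[
\Pr(W_n>0,\ |\log W_n|>u)\le C\exp\{-(u-C)^2/2s'\},\qquad u\ge C .
\]
Since $W^*$ has a lognormal component with parameter larger than $s'$, the tail conditions of Lemma \ref{lem:order} hold. That lemma shows that $f_{\theta_n}\prec f^*$, and hence $f_{\theta_n}\in\cF$, for all large $n$.

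The sequence $\theta_n$ was arbitrary, so Proposition \ref{prop:bayes} applies with $\cG_n$ and $\eta_n$ for all large $n$. It gives
\[
\limsup_{n\to\infty}\frac{\Delta_n(\cF)}{r_n}\le\frac{1+\eps}{1-\eps}\,(\Gamma(\cF)+\eps).
\]
Letting $\eps\to0$ finishes the proof. \qed

\section{Distribution function estimation for bounded densities}\label{sec:bounded}

In Section \ref{sec:estimator}, the squares of the differences between neighbouring arcs had a bounded weighted sum over all scales. Local maxima decrease when an arc is subdivided. For a bounded density, the absolute differences between local maxima therefore have a bounded weighted sum. This is the source of the third logarithm.

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
\emph{Upper bound.} Apply Proposition \ref{prop:bayes} with $N=1$, $w_1=a_1=1$ and $s_1=c/H_n$. By \eqref{eq:cov}, the variance of $\xi_\theta$ is at most $4s_1$. By Bernstein's inequality for trigonometric polynomials, the supremum norm of the sine part of $\xi_\theta$ is at most twice its largest absolute value on a grid of $O(n)$ points. Hence $E\|\xi_\theta\|_\infty\le C\sqrt{s_1\log n}\le C\sqrt c$.

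Let $\eta=\frac14\log M$ and $\cG=\{\|\xi_\theta\|_\infty\le\eta\}$. For small $c=c(M)$, this set has probability at least $1/2$. If $\|\xi_\theta\|_\infty\le2\eta$, then $f_\theta\le e^{4\eta}=M$. The proposition gives $n^2\Delta_n\le C_M(\log n)^3$.

\smallskip
\emph{Lower bound.} Let $J$ be the largest integer with $K=2^J\le n^{1/3}$, and put $T=J^{-2}$. In this part, $C$ denotes absolute constants. For a dyadic arc $I$, define the smoothed maximum
\[
S_I(x)=T\log\Big(\frac1{|I|}\int_Ie^{x/T}\Big).
\]
It lies between the mean of $x$ on $I$ and $x^*=\max_\omega x_\omega$. The numbers $\partial_\omega S_I$, $\omega\subset I$, form a probability vector, and $|\partial_\omega^2S_I|\le1/T$. The difference $\sum_\omega x_\omega\partial_\omega S_I-S_I$ equals $T$ times the relative entropy of this vector with respect to the uniform one. Hence
\begin{align}\label{eq:entropy}
S_I\le\sum_\omega x_\omega\partial_\omega S_I\le S_I+1/J .
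\end{align}

Sums over $I$ now run over the dyadic arcs of levels $0,\dots,J-3$. Take $x=\hat f$, so that $x^*\ge1$. Let $\rho_I=\sum_{I'}|S_I-S_{I'}|$, where $I'$ runs over the eighths of $I$. Since $S_{I'}\le S_I+T\log8$, we have $|S_I-S_{I'}|\le S_I-S_{I'}+2T\log8$. The sum over levels telescopes, so
\begin{align}\label{eq:variation}
\sum_I|I|\rho_I\le24x^*+16JT\log8\le Cx^*.
\end{align}
Also, $\sum_I|I|S_I\ge J-2$, because $\hat f$ has integral one.

Let $e_I$ equal $-1$ on the left half of $I$, $+1$ on the right half, and zero elsewhere. Then $\psi_I(y)=\int_y^1e_I$ is the tent function on $I$. It is at most $|I|/8$ on the first eighth $I^-$, and at least $3|I|/8$ on the fourth eighth $I^+$. For $\delta\in[1/J,1]$, set
\[
u_I=\tanh\frac{S_{I^+}-S_{I^-}}\delta,\qquad g=\sum_Iu_Ie_I .
\]
By orthogonality, $\|g\|^2\le J$. At the argument above, the derivative of $\tanh$ lies between $(1-\rho_I/\delta)_+$ and $1$. Furthermore, $3S_{I^+}-S_{I^-}\ge2S_I-3\rho_I$. With \eqref{eq:entropy}, this gives
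\[
D_{\psi_I}u_I\ge\frac{|I|}{8\delta}\Big\{2S_I-\frac{2x^*\rho_I}\delta-3\rho_I-\frac1J\Big\}.
\]

We now apply Lemma \ref{lem:stein} to each $u_I$. We have $|D_1u_I|\le x^*/\delta$ and $\sum_IP\psi_I\le1$. Since $\|\partial_\omega^2u_I\|_\infty\le CJ^3$, the remainders add up to at most $CK^2J^3/n=o(1)$. If $f\le M$, then
\[
E(x^*)^2\le2M^2+2\sum_\omega\operatorname{Var}(\hat f_\omega)\le2M^2+2K^2/n\le4M^2 .
\]
Using \eqref{eq:variation}, we obtain an absolute constant $C_0\ge1$ such that, for large $n$,
\[
nE\langle F_n-F,g(\hat f)\rangle\ge\frac1{8\delta}\Big(2J-\frac{C_0M^2}\delta\Big).
\]
Choose $\delta=C_0M^2/J$ and $\lambda=1/(8\delta)$. By \eqref{eq:gain},
\[
n^2G_n(f;\hat F)\ge\frac J{64\delta^2}=\frac{J^3}{64C_0^2M^4}
\]
for every density $f\le M$. As $J\sim\log n/(3\log2)$, the theorem follows.
\end{proof}

\section{Concluding remarks}

A bound on an $L^p$ norm or on the entropy of the density is worth of the order of $(\log n)^2$ observations, and a bound on its supremum of the order of $(\log n)^3$. The logarithm in the Fej\'er expansion of \citet{KMO24} thus reflects a property of the estimation problem itself. An order $m$ proportional to $n/\log n$, as they obtained, is also the right choice in the minimax problem for kernel estimators.

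The results are asymptotic, and the errors in our proofs decay only logarithmically. The estimator $F_n^*$ identifies what is possible, and we make no claim about its behaviour at practical sample sizes. We have not determined the constant in Theorem \ref{thm:bounded}. The exponents $2$ and $3$ also occur in the small ball probabilities of the Brownian sheet, for the $L^2$ norm and the supremum norm respectively \citep{Tal94}. This analogy may be a useful guide to the corresponding problem on the torus.

\part*{Appendix}
\appendix

\section{Auxiliary results for Section \ref{sec:estimator}}\label{app:A}

\begin{lemma}\label{lem:dual}
For every symmetric class $\cF$, we have $\inf_{f\in\cF}\Gamma_N(\nu_f)\uparrow\Gamma(\cF)$ as $N\to\infty$, and $\Gamma(\cF)>0$.
\end{lemma}

\begin{proof}
For $\nu\in\cM$, let
\[
\Gamma(\nu)=\inf\Big\{\int s^{-1}\rho(da,ds):\ \nu=\int N(a,s)\,\rho(da,ds)\Big\},
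\]
where $\rho$ ranges over measures on $\R\times(0,\infty)$. Taking for $\rho$ the law of $(\log A-S/2,S)$ on $\{A>0\}$ shows that $\Gamma(\cF)=\inf_{f\in\cF}\Gamma(\nu_f)$.

The function $\Gamma$ is convex. To see that it is lower semicontinuous, let $\nu_j\to\nu$ have mixing measures $\rho_j$ whose costs tend to $c<\infty$. Along a subsequence, $\rho_j$ converges vaguely to some $\rho$ of cost at most $c$. For $V\in C_c(\R)$, the function $V_s(a)$ is bounded and continuous, and it vanishes as $|a|+s\to\infty$. Also, $\rho_j(s<\eta)\le(c+1)\eta$ for large $j$. Hence $\nu(V)=\int V_s(a)\,d\rho$, so $\Gamma(\nu)\le c$. The same argument shows that a finite infimum defining $\Gamma(\nu)$ is attained. In particular, $\Gamma(\nu)>0$ if $\nu\ne0$.

For $V\in C_0(\R)$, we have $\inf_{\nu\in\cM}\{\Gamma(\nu)+\nu(V)\}=\min\{0,\kappa(V)\}=\kappa(V)$. The Fenchel--Moreau theorem now gives
\[
\Gamma(\nu)=\sup_{V\in C_0(\R)}\{\kappa(V)-\nu(V)\}.
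\]
The expression in braces is continuous in $V$ for the supremum norm, so $\Gamma_N\uparrow\Gamma$ pointwise.

Finally, $\{\nu_f:f\in\cF\}$ is compact. Indeed, the decreasing rearrangements of a sequence in $\cF$ belong to $\cF$. By Helly's theorem and uniform integrability, a subsequence converges in $L^1$ to some $f\in\cF$, and the corresponding measures converge vaguely to $\nu_f$. On a compact set, the minima of the increasing continuous functions $\Gamma_N$ converge to the minimum of $\Gamma$. This minimum is attained at some $\nu_f\neq0$, and is therefore positive.
\end{proof}

\begin{lemma}\label{lem:cot}
The functions $e_{I,c}$ and $\psi_{I,c}$ in the proof of Proposition \ref{prop:estimator} have the following properties.
\begin{enumerate}
\item[a)] $\|\sum_{I,c}u_{I,c}e_{I,c}\|^2\le\sum_I|I|\,b^{-1}\sum_cu_{I,c}^2$ for all real $u_{I,c}$.
\item[b)] $|\psi_{I,c}|\le|I|\ind_I$ and $\sum_c\psi_{I,c}=0$.
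\item[c)] $\psi_{I,c}=|I|\beta_c$ on $I_c$, where $\beta_c\ge0$ and $\sum_c\beta_c=\pi^{-1}\log b+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the antisymmetric circulant matrix with entries $b^{-1}\cot(\pi(c'-c)/b)$ off the diagonal. By the classical identity
\[
\sum_{r=1}^{b-1}\cot\frac{\pi r}b\,\sin\frac{2\pi kr}b=b-2k,\qquad0<k<b,
\]
its eigenvalues are $0$ and $i(1-2k/b)$, $0<k<b$. Its norm is thus at most one, and its row and column sums vanish.

The function $\sum_cu_{I,c}e_{I,c}$ is supported by $I$, is constant on the children of $I$, and has integral zero. Such functions are orthogonal for different $I$, which proves a). Part b) follows from $\int e_{I,c}=0$, from $\int|e_{I,c}|\le|I|^{1/2}\|e_{I,c}\|\le|I|$, and from $\sum_ce_{I,c}=0$.

Since $e_{I,c}$ vanishes on $I_c$, the function $\psi_{I,c}$ is constant there, with $\beta_c=b^{-2}\sum_{r=1}^{b-c}\cot(\pi r/b)$. These partial sums are nonnegative, because the terms decrease and their full sum is zero. Pairing $r$ with $b-r$ gives
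\[
\sum_c\beta_c=\frac1b\sum_{1\le r<b/2}\Big(1-\frac{2r}b\Big)\cot\frac{\pi r}b=\frac{\log b}\pi+O(1).\qedhere
\]
\end{proof}

\section{Auxiliary results for Section \ref{sec:prior}}\label{app:B}

\begin{lemma}\label{lem:order}
Let $W_j\to W$ and $W_j^*\to W^*$ in distribution, where all variables are nonnegative with mean one. Suppose that $E(W-c)_+<E(W^*-c)_+$ for every $c>0$. Suppose also that, for some $c_0>1$, all $x\ge c_0$ and all large $j$,
\[
\Pr(W_j>x)\le\Pr(W_j^*>x),\qquad\Pr(W_j<1/x)\le\Pr(W_j^*<1/x).
\]
Then $W_j\prec W_j^*$ for all large $j$.
\end{lemma}

\begin{proof}
We have
\[
E(W_j-c)_+=\int_c^\infty\Pr(W_j>x)\,dx=1-c+\int_0^c\Pr(W_j<x)\,dx,
\]
and likewise for $W_j^*$. The first formula gives the required inequality for $c\ge c_0$, and the second gives it for $c\le1/c_0$. The second also shows that both expectations converge uniformly on $[1/c_0,c_0]$. On this interval, the difference of their limits is continuous and positive.
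\end{proof}

\begin{lemma}\label{lem:finite}
For a symmetric class $\cF$, the infimum in \eqref{eq:Gamma} is unchanged if $(A,S)$ is required to take finitely many values.
\end{lemma}

\begin{proof}
Let $(A,S)$ be admissible with finite cost, and let $\eps>0$. Any modification that decreases $AY_S$ in the convex order preserves admissibility. Recall that $E(Y_s-c)_+$ is strictly increasing in $s$ for every $c>0$.

Round $S$ down to an integer power of $1+\eps$, and then truncate it at $1/\eps$. The result $S'$ satisfies $S'\le S$ and $1/S'\le(1+\eps)/S+\eps$. Next, replace $A$ by its conditional expectation given $S'$ and $\ind_{\{A>0\}}$. Both steps decrease $AY_S$ in the convex order. Apart from an atom at zero, we now have a countable mixture of variables $a_iY_{s_i}$, with $a_i>0$, weights $w_i>0$, and $\sum w_ia_i=1$.

Suppose there are infinitely many components. Group the first component with all components of index greater than $j$. This group has weight $w^{(j)}\to w_1$ and conditional mean $a^{(j)}\to a_1$. Let $W_j^*$ have the conditional law of the group, rescaled to mean one. Then $W_j^*\to Y_{s_1}$ in distribution. For large $j$, its law is at least one half times the law of $(a_1/a^{(j)})Y_{s_1}$.

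Put $s=s_1/(1+\eps)$. Since $s<s_1$, the conditions of Lemma \ref{lem:order} hold with $W_j=Y_s$. For large $j$, the group may therefore be replaced by the single component $a^{(j)}Y_s$. This gives an admissible finite mixture, whose cost is at most $(1+\eps)\sum_iw_i/s_i+o(1)$ as $j\to\infty$. Letting $\eps\to0$ proves the lemma.
\end{proof}

\end{document}
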